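# ON THE STABILITY OF LOCAL ITERATIONS WITH DELAYS FOR THE MULTIFACILITY LOCATION PROBLEM: A SEPARABILITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

In 1973, Eyster, White and Wierwille introduced the Hyperboloid Approximation Procedure (HAP) for the Euclidean multifacility location problem. In 1993, Rosen and Xue proved that it converges when all new facilities move simultaneously, and noted that it is well suited to parallel computation. Their analysis assumes that no information is out of date. In this paper, we ask whether any local iteration can do without that assumption. For an even, smooth distance function with positive definite Hessian, and for two broad classes of iterations, we prove that the answer is yes exactly when the distance function is separable in some linear coordinates. Otherwise there is a single problem on which every *regular* local method (smooth, nondegenerate, and with a locally valid stopping test) is unstable under some periodic schedule. On the same problem, every continuous local method that is correct on covering networks and recovers from local disturbances can be driven a fixed distance from the optimum by arbitrarily small data errors, even if messages arrive in order. For slightly perturbed Euclidean distance, five new facilities in the plane suffice. On that problem the HAP can fail to converge with exact data and bounded, in-order delays.

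---

In the multifacility location problem, $n$ new facilities are to be placed so as to minimize a weighted sum of their distances to each other and to $m$ existing facilities $a_1,\dots,a_m\in\mathbb R^d$. Given weights $w_{ji}\ge0$ and $v_{jk}=v_{kj}\ge 0$, the objective is

$$f(x)=\sum_{j=1}^n g_j(x_j)+\sum_{j<k}v_{jk}\,\varphi(x_j-x_k),\qquad g_j(y)=\sum_{i=1}^m w_{ji}\,\varphi(y-a_i).\tag{1}$$

We assume that the *distance function* $\varphi$ is even and twice continuously differentiable, with a positive definite Hessian. The main example is the perturbed Euclidean distance $\varphi(z)=\sqrt{\|z\|^2+\epsilon}$. The *exchange graph* $G$ joins $j$ and $k$, written $j\sim k$, when $v_{jk}>0$. We assume that $G$ is connected and that $\sum_i w_{ji}>0$ for each $j$. Then $f$ has a unique minimizer $x^*$. We call $\varphi$ *separable* if, after an invertible linear change of variables, it is a sum of functions of one coordinate each.

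Eyster, White and Wierwille (1973) obtained the HAP by extending the iteration of Weiszfeld (1937). Morris (1981) established convergence of its Gauss-Seidel form. Rosen and Xue (1993) established convergence of the original Jacobi form, in which each new facility can be given its own processor. That form makes every processor wait for its neighbors at every step. One would prefer a formula that each processor can apply at its own pace to whatever information it has.

Iterations of this kind go back to Chazan and Miranker (1969), who determined when a given linear iteration tolerates all delays. Convergence under arbitrary delays is known for monotone maps and maximum norm contractions (Bertsekas and El Baz 1987, Bertsekas and Tsitsiklis 1989). It is also known for min-sum message passing under diagonal dominance (Moallemi and Van Roy 2010) and for decentralized gradient methods with quadratic coupling (Wu et al. 2023). Without such structure, a gradient method converges if its step is small in relation to a bound on the delays (Tsitsiklis, Bertsekas and Athans 1986). The counterexamples of Chazan and Miranker, and that of Hendrickson and Hale (2020) for a primal-dual method, concern a prescribed iteration. They leave open the possibility that a better formula, perhaps with auxiliary variables, would succeed.

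In this paper, we show that the obstacle lies in the distance function. If $\varphi$ is separable, ordinary relaxation tolerates all delays. If it is not, one problem defeats all local methods in two classes, even methods designed for that problem.

- The first class consists of smooth, nondegenerate methods whose step length bounds the gradient on every network that looks locally like the given one. Each is unstable under a periodic schedule, which may deliver messages out of order.
- The second class consists of continuous methods that converge on all such networks, and in which a facility returns to rest when its neighbors are at rest. Each can be moved a fixed distance from the optimum by in-order delays together with arbitrarily small, suitably chosen data errors.

The delays depend on the method, as the result of Tsitsiklis, Bertsekas and Athans shows they must. Some restriction on the methods is also necessary, since processors with round counters can simulate a synchronous algorithm (Awerbuch 1985).

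Our proofs use covering graphs, which Angluin (1980) introduced as a tool for impossibility proofs. Tatikonda and Jordan (2002) related belief propagation to uniqueness on the covering tree. Ruozzi and Tatikonda (2013) showed that a family of message passing methods fails when some cover of a quadratic problem is not convex. Here every cover is strictly convex, and the synchronous HAP converges on all finite covers. The obstruction is instead a second equilibrium on the covering tree that approaches the true one at infinity. The role of separability is reminiscent of the maximum modulus principle for elliptic systems (Kresin and Maz'ya 2012).

Section 1 describes the model and treats the separable case. Section 2 constructs the bad problems. Section 3 proves instability for the first class. Section 4 treats the second class and the HAP itself, and states the dichotomy.

## 1. THE HAP WITH DELAYS AND OTHER LOCAL METHODS

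For the perturbed Euclidean distance, the HAP update of facility $j$ with step factor $\omega\in(0,1]$ is

$$T_j(x)=x_j-\frac{\omega}{c_j(x)}\nabla_jf(x),\qquad c_j(x)=\sum_i\frac{w_{ji}}{\varphi(x_j-a_i)}+\sum_{k\sim j}\frac{v_{jk}}{\varphi(x_j-x_k)}.\tag{2}$$

The original procedure has $\omega=1$. A *schedule* specifies, for each time $t$, a set $J(t)$ of facilities to be updated and reading times $0\le\tau_{jk}(t)\le t$.

**Algorithm AHAP**

**STEP 0.** Pick $x(0)$ and let $t:=0$.

**STEP 1.** For $j\in J(t)$, obtain $x_j(t+1)$ by evaluating $T_j$ at $x_j(t)$ and $x_k(\tau_{jk}(t))$, $k\sim j$. Leave the other facilities in place.

**STEP 2.** Increase $t$ by one and return to Step 1.

A schedule is *admissible* if each facility is updated infinitely often and all reading times tend to infinity. It is *in order* if each $\tau_{jk}$ is nondecreasing along the updates of $j$. It has *delay bound* $B$ if $t-\tau_{jk}(t)\le B$ and each facility is updated in any $B$ consecutive steps.

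A *block* is a finite schedule, and it is *full* if it updates every facility. When blocks are concatenated, each counts time from its own beginning. A *periodic* schedule repeats one full block, and therefore has a delay bound.

To define general methods, we must give each processor some private data, since otherwise it could simply store $x_j^*$. Let $b_j\in\mathbb R^d$ be a displacement of the existing facilities as seen by facility $j$, so that $g_j(x_j)$ becomes $g_j(x_j-b_j)$. Write $f(x;b)$ for the resulting objective.

A *local method* for a given problem consists of metric spaces $S_j$, continuous rules

$$s_j\leftarrow F_j\big(s_j,(s_k)_{k\sim j},b_j\big)\in S_j,$$

continuous outputs $X_j:S_j\to\mathbb R^d$, and a *rest state* $s^*$ with $F_j(s^*,0)=s_j^*$ and $X_j(s_j^*)=x_j^*$. All of these may depend in any way on the given problem. The method is run as in Algorithm AHAP, so each facility always uses its own current state. A run has *exact data* if every update uses $b_j=0$. It has *errors at most* $\eta$ if every update uses some $b_j$ with $\|b_j\|\le\eta$, which may change from one update to the next.

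A *cover* of $G$ is a connected graph with a map onto $G$ that takes the neighbors of each vertex bijectively to the neighbors of its image. We denote its vertices by $\alpha,\beta$. They inherit the weights, functions and rules of their images. A finite cover, with any data $(b_\alpha)$, is again a problem of the form (1). For $b=0$, its optimum places every copy of $j$ at $x_j^*$. A processor cannot tell $G$ from a cover, so a formula that is valid for all networks must be valid on covers.

We use the following conditions.

**Correct.** There is $\eta_0>0$ such that, on every finite cover and for all fixed data with $\max\|b_\alpha\|\le\eta_0$, the outputs of the synchronous iteration started at rest converge to the optimum.

**Recovering.** For each $j$, the iterates of $F_j(\,\cdot\,,(s_k^*)_{k\sim j},0)$ converge to $s_j^*$ from every state.

**Regular.** Each $S_j$ is an open subset of a Euclidean space, the $F_j$ and $X_j$ are $C^1$ near rest, and the following hold.

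- **(R1)** If $M=(M_{jk})$ is the Jacobian of $F$ with respect to $s$ at $(s^*,0)$, then $I-M$ is nonsingular and each $M_{jj}$ has spectral radius less than 1.
- **(R2)** There are $c,\eta_0>0$ such that, on every finite cover,
$$\max_\alpha\|\nabla_\alpha f(X(s);b)\|\le c\max_\alpha\|F_\alpha(s,b)-s_\alpha\|$$
whenever all $\|s_\alpha-s_\alpha^*\|$ and $\|b_\alpha\|$ are at most $\eta_0$.

Condition (R1) holds if the linearized method converges both synchronously and when only one facility moves. Condition (R2) says that a short step is a valid stopping test. It holds whenever, on every cover, the gradient at a facility is a bounded combination of the fixed point residuals at that facility and its neighbors. Gradient, block Newton and heavy ball iterations are examples. No condition limits the number of auxiliary variables.

Put
$$E_j=\nabla^2g_j(x_j^*),\qquad H_{jk}=v_{jk}\nabla^2\varphi(x_j^*-x_k^*),\qquad D_j=E_j+\sum_{k\sim j}H_{jk}.$$

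**Proposition 1.** *For $\epsilon>0$, the HAP is regular for every $\omega\in(0,1]$. For $\omega=1$ it is also correct and recovering.*

**Proof.** We have $M_{jj}=I-\omega D_j/c_j(x^*)$ and $0\prec D_j\preceq c_j(x^*)I$. The matrix $I-M$ is a positive diagonal matrix times $\nabla^2f(x^*)$. This gives (R1). Since $c_j$ is bounded, (2) gives (R2). Theorem 3 of Rosen and Xue states that the HAP converges to the minimizer from any initial point. Apply it to a cover for correctness, and to a single new facility for recovery. ∎

The next result is an instance of the classical contraction theory. By *relaxation* we mean the method in which $F_j$ minimizes $f(x;b)$ over $x_j$.

**Proposition 2.** *If $\varphi$ is separable, relaxation is regular, correct and recovering. With exact data it converges to $x^*$ from every initial point under every admissible schedule. Started at $x^*$ with errors at most $\eta$, it keeps each facility within $C\eta$ of its optimal location under every schedule, where $C$ depends only on $\varphi$.*

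**Proof.** Use separating coordinates and the maximum norm. By the implicit function theorem $F_j$ is $C^1$. Each coordinate of $F_j$ depends only on the same coordinate of $b_j$ and of the $x_k$, $k\sim j$. The corresponding partial derivatives are positive and sum to one. Hence
$$\|F_j-x_j^*\|_\infty\le\max\Big\{\|b_j\|_\infty,\ \max_{k\sim j}\|x_k-x_k^*\|_\infty\Big\},$$
which gives the last assertion.

For fixed data, the derivatives with respect to the $x_k$ sum to at most some $\kappa<1$ on any given cube centered at the optimum. If all values still to be read lie in a concentric subcube, admissibility implies that eventually they all lie in one that is $\kappa$ times as large. This proves convergence, on $G$ and on its finite covers.

Since $F_j$ does not depend on $x_j$, the method is recovering and $M_{jj}=0$. Also $I-M=\operatorname{diag}(D_j^{-1})\nabla^2f(x^*)$. Finally, $\nabla_\alpha f$ is locally Lipschitz and vanishes when $x_\alpha$ is replaced by $F_\alpha$, which gives (R2). ∎

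## 2. PRELIMINARY THEOREMS AND LOOSE PROBLEMS

Let $\mathcal T$ be the universal cover of $G$. It is a tree, and its group $\Gamma$ of covering transformations is free and acts simply transitively on the copies of each facility. Since free groups are residually finite, every ball of $\mathcal T$ also occurs as a ball in some finite cover.

Let $c_0$ be the space of vector functions on $\mathcal T$ that tend to zero at infinity, with the supremum norm. The Hessian at the optimum acts on $c_0$ by

$$(H\delta)_\alpha=D_\alpha\delta_\alpha-\sum_{\beta\sim\alpha}H_{\alpha\beta}\delta_\beta.$$

We call the problem *loose* if $H:c_0\to c_0$ is onto but not one-to-one.

We need one fact about matrix products. A *system* is a finite directed multigraph with a finite-dimensional real or complex space $U_j$ at each vertex, not all zero, and a linear map $N_e:U_k\to U_j$ for each edge $e$ from $k$ to $j$. A family of subspaces $W_j\subseteq U_j$ is *invariant* if $N_eW_k\subseteq W_j$ for all such edges. The system is *irreducible* if only the zero family and the whole family are invariant.

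Let $N_\gamma$ be the product of the maps along a walk $\gamma$. The sequence $\sum_{|\gamma|=t}\|N_\gamma\|$ is submultiplicative, so the *growth rate*
$$\lambda=\lim_{t\to\infty}\Big(\sum_{|\gamma|=t}\|N_\gamma\|\Big)^{1/t}$$
exists, and $\sum_{|\gamma|=t}\|N_\gamma\|\ge\lambda^t$. The following lemma is essentially due to Protasov (1997).

**Lemma 1.** *An irreducible system with $\lambda>0$ has norms $|\cdot|$ on the spaces $U_k$ such that*
$$\sum_{e\text{ leaving }k}|N_ey|=\lambda|y|\qquad(y\in U_k).\tag{3}$$

**Proof.** For $0<z<1/\lambda$ let $P_z(y)=\sum_\gamma z^{|\gamma|}\|N_\gamma y\|$, summed over all walks from $k$. Then $P_z(y)=\|y\|+z\sum_eP_z(N_ey)$. The maximum $C_z$ of $P_z$ over all the unit spheres tends to infinity as $z\uparrow1/\lambda$. The functions $P_z/C_z$ are 1-Lipschitz, so along a subsequence they converge to seminorms that satisfy (3) and are not all zero. By (3) their null spaces form an invariant family, which must be zero. ∎

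**Theorem 1.** *If $\varphi$ is not separable, there is a loose problem with distance function $\varphi$.*

**Proof.** Choose $z_1,\dots,z_p$ so that the matrices $A_i=\nabla^2\varphi(z_i)$ span the same linear space as all the Hessians of $\varphi$. Change coordinates so that $\sum_iA_i=I$. The $A_i$ are symmetric, so $\mathbb R^d$ is an orthogonal sum of minimal common invariant subspaces. If all of these were lines, all Hessians would be diagonal in one basis and $\varphi$ would be separable. So at least one has dimension two or more.

Let $V$ be any such subspace. The restrictions of the $A_i$ to $V$ form an irreducible system with one vertex. Its growth rate $\lambda$ is at least 1 because $\sum_iA_i=I$. Suppose that $\lambda=1$, and let $y$ be an extreme point of the unit ball of the norm in Lemma 1. Then
$$y=\sum_i|A_iy|\,\frac{A_iy}{|A_iy|}$$
is a convex combination of unit vectors. Thus $y$ is a common eigenvector, contrary to the minimality of $V$. Hence $\lambda>1$. If $K\subset V$ is the convex body whose support function is $|\cdot|$, then (3) becomes the Minkowski sum identity
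$$\sum_iA_iK=\lambda K.\tag{4}$$

Choose an integer $L\ge2$ and $\theta>0$ so that $\kappa=\cos(\pi/(L+1))$ satisfies $1+\theta<\kappa\lambda$ for every such $V$. Call the points $u\in\{1,\dots,L\}^p$ *sites*, and let $P(u)=\sum_iu_iz_i$. Create $q$ new facilities for each site. Join each facility of site $u$ to each facility of a site $u\pm e_i$ with weight $1/q$. Also join it to an existing facility at $P(u)\pm z_i$, with weight $\theta$ if $u\pm e_i$ is a site and with weight $1+\theta$ otherwise.

Place the facilities of site $u$ at $P(u)$. Each is pulled toward $P(u)+z_i$ and toward $P(u)-z_i$ with the same total weight $1+\theta$. Since $\nabla\varphi$ is odd, this placement is optimal. We have $D_j=2(1+\theta)I$, and $H_{jk}=A_i/q$ on links in direction $i$. Therefore $H$ splits along the invariant subspaces. On an invariant line, its off-diagonal row sums are at most $2<2(1+\theta)$ in absolute value, so it is invertible on $c_0$.

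Now consider $V$ as above. Let $\psi(u)=\prod_i\sin(\pi u_i/(L+1))$. This function is positive on the sites, vanishes at adjacent points that are not sites, and satisfies $\psi(u+e_i)+\psi(u-e_i)=2\kappa\psi(u)$. By (4),
$$\sum_i\sum_{\pm}\psi(u\pm e_i)A_iK=2\kappa\lambda\,\psi(u)K.$$
Let $\|\cdot\|_u$ be the norm with unit ball $\psi(u)K$. It follows that every $\xi\in V$ can be written as
$$\xi=\sum_{\text{sites }u'=u\pm e_i}A_i\xi_{u'},\qquad\|\xi_{u'}\|_{u'}\le\frac{\|\xi\|_u}{2\kappa\lambda}.\tag{5}$$

Given a $V$-valued $h\in c_0$, we solve $H\delta=h$ by working outward from a root $o$ of $\mathcal T$. Choose $\delta_o\in V$ arbitrarily. Suppose that $\delta$ is known at a vertex $\alpha$ of site $u$ and at its parent $\beta$. Apply (5) to
$$\xi=2(1+\theta)\delta_\alpha-H_{\alpha\beta}\delta_\beta-h_\alpha,$$
omitting the middle term at the root. At each adjacent site $u'$, the vertex $\alpha$ has either $q$ or $q-1$ children. Give each of them the value $\xi_{u'}$ or $\frac q{q-1}\xi_{u'}$, respectively. Then the equation at $\alpha$ holds.

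Let $m_\ell$ be the largest norm of $\delta$ at depth $\ell$, each value being measured in the norm of its site. With $C$ independent of $q$,
$$m_{\ell+1}\le\frac q{q-1}\Big(\frac{1+\theta}{\kappa\lambda}\,m_\ell+\frac Cq\,m_{\ell-1}+C\max_{\text{depth }\ell}\|h_\alpha\|\Big).$$
For large $q$ the coefficients of $m_\ell$ and $m_{\ell-1}$ sum to less than one, so $m_\ell\to0$. Thus $H$ is onto. Taking $h=0$ and $\delta_o\ne0$ shows that it is not one-to-one. ∎

For Euclidean distance there is a small example. Let $r_1,\dots,r_5$ be the vertices of a regular pentagon on the unit circle, and let $r_j^\perp$ be a unit vector perpendicular to $r_j$. The *pentagon problem* has five new facilities, $\varphi(z)=\sqrt{\|z\|^2+\epsilon}$, and $v_{jk}=\varphi(r_j-r_k)$ for all $j\neq k$. Facility $j$ is joined to existing facilities at $r_j\pm r_j^\perp$, each with weight $7/30$, and to one at $76r_j$ with weight $\varphi(75r_j)/15$. Since $\sum_k(r_j-r_k)=5r_j$, the optimum is $x_j^*=r_j$.

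We allow $\epsilon=0$ in this problem. Theorems 3 and 4 below remain valid in that case, because their proofs use only that the terms of $f$ are convex, that they are $C^2$ near $x^*$, and that $E_j\succ0$.

**Theorem 2.** *The pentagon problem is loose for all sufficiently small $\epsilon\ge0$.*

**Proof.** First let $\epsilon=0$. Let $n_{jk}=n_{kj}$ be a unit normal to $r_j-r_k$. Then
$$H_{jk}=n_{jk}n_{jk}^T,\qquad E_j=\tfrac1{15}I+\tfrac25r_jr_j^T.$$
The five lines spanned by $r_j$ and the $n_{jk}$ are equally spaced, so $r_jr_j^T+\sum_kH_{jk}=\frac52I$. Therefore
$$(H\delta)_\alpha=\tfrac{16}{15}\delta_\alpha-\sum_{\beta\sim\alpha}n_{\alpha\beta}\big\langle n_{\alpha\beta},\,\delta_\beta-\tfrac35\delta_\alpha\big\rangle.\tag{6}$$

Let $h\in c_0$. Suppose that numbers $y_{\alpha\beta}$ on the directed edges of $\mathcal T$ satisfy
$$y_{\alpha\beta}=\tfrac35\Big\langle n_{\alpha\beta},\ h_\alpha+\sum_{\beta'\sim\alpha,\ \beta'\ne\beta}n_{\alpha\beta'}\,y_{\beta'\alpha}\Big\rangle.\tag{7}$$
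Put $\delta_\alpha=\frac{15}{16}\big(h_\alpha+\sum_\beta n_{\alpha\beta}y_{\beta\alpha}\big)$. Then $\frac{16}{15}\langle n_{\alpha\beta},\delta_\alpha\rangle=\frac53y_{\alpha\beta}+y_{\beta\alpha}$. Combining this with the same identity at $\beta$ gives
$$\big\langle n_{\alpha\beta},\,\delta_\beta-\tfrac35\delta_\alpha\big\rangle=y_{\beta\alpha}.$$
By (6), $H\delta=h$. Moreover, $\delta\ne0$ if $y\ne0$. So it suffices to solve (7) with $y$ tending to zero, and to find a nonzero such solution when $h=0$.

Let $\theta_{\alpha\beta}=1$ on the sides of the pentagon and $\theta_{\alpha\beta}=5/4$ on its diagonals. We claim that
$$\sum_{\beta'\ne\beta}|\langle n_{\alpha\beta},n_{\alpha\beta'}\rangle|\,\theta_{\alpha\beta'}\ge1.7\,\theta_{\alpha\beta}.\tag{8}$$
For a side, the sum is $\frac54\cos36^\circ+\frac94\cos72^\circ>1.706$. For a diagonal, it is $\frac94\cos36^\circ+\cos72^\circ>2.129$. This proves (8).

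Choose the numbers on the edges pointing into the root arbitrarily. Suppose that $y_{\alpha\beta}$ is known, where $\beta$ is the parent of $\alpha$. By (8), we can satisfy (7) with numbers $y_{\beta'\alpha}$ of suitable signs, proportional to $\theta_{\alpha\beta'}$ in size, such that
$$\frac{|y_{\beta'\alpha}|}{\theta_{\alpha\beta'}}\le\frac1{1.02}\,\frac{|y_{\alpha\beta}|}{\theta_{\alpha\beta}}+\|h_\alpha\|.$$
Hence the numbers on the inward edges tend to zero. Equation (7) now determines the numbers on the outward edges recursively. Each is at most $3/5$ of the preceding one in size, plus terms that tend to zero, so these also tend to zero. This proves the theorem for $\epsilon=0$.

The operator $H$ depends continuously on $\epsilon$ in norm. Operators $H'$ near a surjective $H$ are surjective, with a uniform bound on the size of a preimage. If $H\delta=0$ and $\delta\ne0$, we can therefore solve $H'\delta'=H'\delta$ with $\|\delta'\|<\|\delta\|$ when $H'$ is close enough to $H$. Then $\delta-\delta'$ is a nonzero element of the kernel of $H'$. ∎

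## 3. INSTABILITY OF REGULAR METHODS

Throughout this section we fix a loose problem and a regular method. For $j\sim k$ let
$$N_{jk}=(I-M_{jj})^{-1}M_{jk}.$$
These maps form a system on $G$. We write $N$ for the block matrix with these entries and zeros elsewhere, and $\tilde N$ for the corresponding operator on $\mathcal T$. By (R1), $I-N$ is nonsingular.

We first transfer a kernel vector of $H$ to the variables of the method.

**Lemma 2.** *There are linear functionals $\nu_\alpha$, $\alpha\in\mathcal T$, not all zero and tending to zero at infinity, such that*
$$\nu_\alpha(y)=\sum_{\beta\sim\alpha}\nu_\beta(N_{\beta\alpha}y)\tag{9}$$
*for every $\alpha$ and every state vector $y$ at $\alpha$.*

**Proof.** Let $C_j$ be the Jacobian of $X_j$ at rest, and let $R_j=(I-M_{jj})^{-1}\partial F_j/\partial b_j$. Take finitely supported variations $\sigma$ of the state and $b$ of the data on $\mathcal T$. Copy them to a finite cover that contains a sufficiently large ball of $\mathcal T$, and differentiate (R2) in that direction. This gives
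$$\|HC\sigma-Eb\|_\infty\le c'\|\xi\|_\infty,\qquad\xi=(I-\tilde N)\sigma-Rb,$$
with $c'$ independent of $\sigma$ and $b$.

Thus each coordinate of $HC\sigma-Eb$ is a bounded linear functional of $\xi$. Extend it to $c_0$ by the Hahn-Banach theorem. Since the dual of $c_0$ is $\ell^1$, there are matrices $\Lambda_{\alpha\beta}$, summable in $\beta$, with
$$(HC\sigma-Eb)_\alpha=\sum_\beta\Lambda_{\alpha\beta}\,\xi_\beta.\tag{10}$$
Choose them for one copy $\alpha$ of each facility and transport them by $\Gamma$. Then (10) holds everywhere. Each column of $\Lambda$ consists of entries taken, without repetition, from the $n$ chosen rows. So the columns are summable, and the part of a column sum at distance more than $\ell$ from the diagonal tends to zero uniformly as $\ell\to\infty$.

Let $0\ne\mu\in c_0$ satisfy $H\mu=0$, and define $\nu_\beta(y)=\sum_\alpha\langle\mu_\alpha,\Lambda_{\alpha\beta}y\rangle$. By the preceding remark, $\nu$ tends to zero at infinity. Pair (10) with $\mu$. Since $H$ is symmetric and $\sigma$ has finite support,
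$$\sum_\beta\nu_\beta(\xi_\beta)=-\sum_\alpha\langle\mu_\alpha,E_\alpha b_\alpha\rangle.$$
Taking $b=0$ gives (9). Taking $\sigma=0$ shows that $\nu\ne0$, because the $E_\alpha$ are nonsingular. ∎

Complexify the system and choose a maximal chain of invariant families. Let $W$ be the first member on which $\nu$ does not vanish identically, and let $W'$ be its predecessor. The quotients $U_j=W_j/W_j'$ form an irreducible system. On it, $\nu$ induces a nonzero solution of (9) that tends to zero, and $I-N$ is nonsingular on $U=\bigoplus_jU_j$.

**Lemma 3.** *The growth rate $\lambda$ of this irreducible system exceeds 1.*

**Proof.** Let $\alpha\gamma$ be the endpoint of the lift of the walk $\gamma$ that starts at $\alpha$. Iterating (9) gives
$$\nu_\alpha(y)=\sum_{|\gamma|=t}\nu_{\alpha\gamma}(N_\gamma y).$$
If $\lambda<1$, this forces $\nu=0$.

Suppose that $\lambda=1$, and use the norms of Lemma 1. Scale $\nu$ so that its largest dual norm is 1. This value is attained on a finite set $Z$ of vertices. Choose $\alpha\in Z$ and $y$ with $|y|=\nu_\alpha(y)=1$. For every $t$,
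$$1\le\sum_{|\gamma|=t}|\nu_{\alpha\gamma}(N_\gamma y)|\le\sum_{|\gamma|=t}|N_\gamma y|=1.$$
Hence $\alpha\gamma\in Z$ whenever $N_\gamma y\ne0$.

Let $\sigma_0$ equal $y$ at $\alpha$ and zero elsewhere. The functions $\tilde N^t\sigma_0$ are bounded and supported in $Z$, and their pairing with $\nu$ is always 1. Any limit point of their Cesàro means is a nonzero, finitely supported $\sigma$ with $(I-\tilde N)\sigma=0$.

This is impossible. Label the copies of each facility by the elements of the free group $\Gamma$. Then $\sigma$ is a vector over the group algebra $\mathbb C[\Gamma]$, and $I-\tilde N$ is a matrix over $\mathbb C[\Gamma]$. This matrix becomes $I-N$ when every group element is replaced by 1. The Magnus map, which sends the $i$th free generator to $1+Y_i$, embeds $\mathbb C[\Gamma]$ in the ring of formal power series in noncommuting variables $Y_i$ (Fox 1953; the complex case follows from the integer case by linear independence). Over that ring our matrix has the invertible constant term $I-N$, so it is invertible. Therefore $\sigma=0$, a contradiction. ∎

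**Theorem 3.** *For every regular method on a loose problem, there is a periodic schedule whose period map has a Jacobian of spectral radius greater than 1 at $s^*$. Under this schedule, with exact data, some neighborhood of $s^*$ is left by runs that start arbitrarily close to $s^*$.*

**Proof.** Suppose that facility $j$ repeats its update $\ell$ times with the same readings. To first order, its deviation $\sigma_j$ from rest becomes
$$M_{jj}^\ell\sigma_j+(I-M_{jj}^\ell)\sum_{k\sim j}N_{jk}\,\sigma_k(\tau_{jk}).$$
As $\ell\to\infty$ this tends to the *settled update* $\sigma_j\leftarrow\sum_kN_{jk}\sigma_k(\tau_{jk})$.

Let $\mathcal S$ be the semigroup of matrices of blocks of settled updates, including the identity. Let $\mathcal S'$ consist of the matrices of full blocks, so that $\mathcal S'\mathcal S\subseteq\mathcal S'$. Every member of $\mathcal S'$ is a limit of Jacobians of actual full blocks. All members of $\mathcal S$ preserve invariant families and so act on $U$. It is enough to find a member of $\mathcal S'$ with spectral radius greater than 1 on $U$.

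*The action of $\mathcal S$ on $U$ is irreducible.* Let $\Pi_j$ be the projection onto $U_j$. A single settled update with current readings has matrix $I-\Pi_j(I-N)$. An invariant subspace is therefore invariant under each $\Pi_j(I-N)$, under their sum $I-N$, and under $(I-N)^{-1}$. So it is invariant under $N$ and all the $\Pi_j$. It thus comes from an invariant family and is trivial.

*The set $\mathcal S'$ is unbounded on $U$.* Start at $\sigma^0$ and update all facilities once, obtaining $\sigma^1=N\sigma^0$. Both states remain available for reading. For each walk $\gamma$ of length $t$ that ends at $j$, let $k(\gamma)$ be its first vertex and choose any $e(\gamma)\in\{0,1\}$. Then facility $j$ can be brought to the value
$$\sum_\gamma N_\gamma\,\sigma^{e(\gamma)}_{k(\gamma)}.$$
This follows by induction on $t$: produce the required values at the neighbors of $j$ one after another, and then let $j$ read them.

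The vector $y=\sigma^0-\sigma^1=(I-N)\sigma^0$ is arbitrary. Every subset sum of the vectors $N_\gamma y_{k(\gamma)}$ is a difference of two of the values above. If $\mathcal S'$ were bounded, these subset sums would be bounded independently of $t$. In finite dimensions this bounds $\sum_\gamma\|N_\gamma y_{k(\gamma)}\|$, contrary to Lemma 3.

We finish with a standard trace argument (see Radjavi and Rosenthal 2000). By Burnside's theorem, an irreducible semigroup of complex matrices containing the identity spans the full matrix algebra. Choose a basis $S_1,S_2,\dots$ of that algebra from $\mathcal S$. If all members of $\mathcal S'$ had spectral radius at most 1, then $|\operatorname{tr}(SS_i)|\le\dim U$ for all $S\in\mathcal S'$ and all $i$. This would make $\mathcal S'$ bounded.

Hence some full block has a Jacobian with spectral radius greater than 1. A fixed point of a $C^1$ map with such a Jacobian is unstable. ∎

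## 4. INSTABILITY WHEN MESSAGES ARRIVE IN ORDER

The schedule in Theorem 3 may read an old value after a newer one. We now exclude this. The first step is to show that in-order delays allow $G$ to imitate any of its finite covers.

**Lemma 4.** *Consider a recovering method. Let $s_\alpha(t)$ be its synchronous run from rest on a finite cover, with fixed data $\|b_\alpha\|\le\eta$. If $\alpha$ is a copy of $j$, then for every $t$ there are in-order blocks on $G$, started at rest and with errors at most $\eta$, that bring facility $j$ arbitrarily close to $s_\alpha(t)$.*

**Proof.** Let $Y_j^t$ be the set of states taken by copies of $j$ up to time $t$. We prove the following statement by induction on $t$. Given $\zeta>0$ and, for each $j$, a finite list of elements of $Y_j^t$, there are a block of the required kind and a time $t_0$ with two properties:

1. No reading time exceeds $t_0$.
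2. From $t_0$ on, each $j$ passes within $\zeta$ of the items of its list, in order, and ends within $\zeta$ of $s_j^*$.

For $t=0$ the empty block suffices.

Consider an item $s_\alpha(\tau)$ on the list of $j$, with $\tau\le t+1$. Starting from $s_j^*$, facility $j$ reaches it in $\tau$ updates if it uses the datum $b_\alpha$ and the inputs $s_\beta(0),\dots,s_\beta(\tau-1)$, $\beta\sim\alpha$. Since the method is recovering, further updates with datum $0$ and inputs $s_k^*$ return it as close to $s_j^*$ as we wish.

Concatenate these programs over the list of $j$. Choose the numbers of recovery updates from the last item backward, so that each program ends close enough to $s_j^*$ for the next one. By continuity, we obtain a finite program that meets the list, and ends at $s_j^*$, to within $\zeta/2$. Again by continuity, there is $\zeta'>0$ such that the programs of all facilities work to within $\zeta$ when their initial states and inputs are in error by at most $\zeta'$.

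The inputs that $j$ needs from $k$ form a list in $Y_k^t$. Assign to $k$ the concatenation of the lists needed by its neighbors, and apply the induction hypothesis with $\zeta'$. After the resulting block, run the programs. Each facility reads, in order, the states prepared for it. All new reading times lie between the old $t_0$ and the end of the old block, so the combined block is in order. The end of the old block serves as the new $t_0$. ∎

**Theorem 4.** *For every loose problem there is $r>0$ with the following property. For every correct and recovering method and every $\eta>0$, some in-order block, started at rest and with errors at most $\eta$, moves the output of a facility more than $r$ from its optimal location.*

**Proof.** The map $\Psi(\delta)=(\nabla_\alpha f(x^*+\delta))_{\alpha\in\mathcal T}$ is $C^1$ from a neighborhood of $0$ in $c_0$ into $c_0$. It satisfies $\Psi(0)=0$ and $\Psi'(0)=H$. The theorem of Lyusternik (1934) states that, when the derivative of such a map is onto, every vector in its kernel is tangent to the zero set. Hence $\Psi$ has arbitrarily small zeros $\delta\ne0$. Fix one so small that the points $x_\alpha^*+\delta_\alpha$ lie well inside neighborhoods on which the maps $\nabla g_\alpha$ have Lipschitz inverses. Choose a vertex $o$ with $\delta_o\ne0$, and let $r=\|\delta_o\|/2$.

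Let $\delta^\ell$ agree with $\delta$ within distance $\ell$ of $o$ and vanish elsewhere. Then $\delta^\ell\to\delta$ in $c_0$, so $\Psi(\delta^\ell)\to0$. Copy $\delta^\ell$ to a finite cover that contains the ball of radius $\ell+2$ about $o$, and put $x=x^*+\delta^\ell$ there. For large $\ell$ we can solve
$$\nabla g_\alpha(x_\alpha-b_\alpha)=\nabla g_\alpha(x_\alpha)-\nabla_\alpha f(x;0)$$
at every vertex with $\|b_\alpha\|\le\min(\eta,\eta_0)$. For these data, $x$ is the unique optimum on the cover.

Since the method is correct, its synchronous run on the cover eventually has an output at $o$ that is more than $r$ from $x_o^*$. Lemma 4 and the continuity of the output reproduce this on $G$. ∎

For the HAP, neither reordering nor data errors are needed.

**Theorem 5.** *Consider the pentagon problem with sufficiently small $\epsilon>0$, and fix $\omega\in(0,1]$. There is a $B$ such that, from every $x(0)\ne x^*$ near $x^*$, Algorithm AHAP fails to converge under some in-order schedule with delay bound $B$.*

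**Proof.** Here $N_{jk}=D_j^{-1}H_{jk}$. We first show that this system is irreducible over $\mathbb C$. Let $\epsilon=0$, let $W$ be an invariant family, and take $0\ne y\in W_k$. For at least three neighbors $j$ we have $n_{jk}^Ty\ne0$, and for these $N_{kj}N_{jk}y$ is a nonzero multiple of $D_k^{-1}n_{jk}$. Hence $W_k=\mathbb C^2$. Every other $W_j$ is then nonzero, and so also equals $\mathbb C^2$. Irreducibility persists for small $\epsilon$, because a limit of invariant families is invariant. By Theorem 2, Proposition 1 and Lemma 3, the growth rate exceeds 1. So there are a facility $k$ and $y\in\mathbb R^2$ for which
$$\frac1t\sum_{|\gamma|=t,\ \gamma\text{ from }k}\|N_\gamma y\|\quad\text{is unbounded.}\tag{11}$$

Define $\mathcal S$ and $\mathcal S'$ as in the proof of Theorem 3, using in-order blocks only. The proof that $\mathcal S$ is irreducible is unchanged. We show that $\mathcal S'$ is still unbounded.

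Choose $\sigma^0$ so that $(N-I)\sigma^0$ equals $y$ at $k$ and zero elsewhere. Stage 0 updates all facilities once. It produces a jump $y$ at $k$ and no other change. In stage $t+1$, each facility first makes a settled update from the first values in its neighbors' stage $t$ sequences. It then advances its readings through these sequences one jump at a time, with a settled update after each advance. The different neighbors may be interleaved in any way, and the schedule remains in order. By induction, the jumps of facility $j$ in stage $t$ are the vectors $N_\gamma y$, where $\gamma$ runs over the walks of length $t$ from $k$ to $j$.

For $\epsilon>0$, each $N_{jk}$ has positive determinant. It therefore acts on polar angles, lifted to $\mathbb R$, by an increasing map with bounded displacement. Use these maps to assign a real angle to every jump. By merging sorted lists at each stage, we can make the jumps of every facility occur in order of nondecreasing angle.

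The angles in stage $t$ lie in an interval of length $O(t)$. So some facility has a string of consecutive jumps whose angles lie in an interval of length $\pi/2$, and whose total length is at least a constant times the quantity in (11). The norm of their sum is at least $1/\sqrt2$ times their total length. This sum is the difference of two values of that facility. Hence $\mathcal S'$ is unbounded.

The vectors with bounded $\mathcal S'$-orbit form a proper $\mathcal S$-invariant subspace, which must be zero. So every unit vector is stretched by a factor greater than 3 by the Jacobian of some actual full in-order block. By compactness, finitely many blocks suffice. For all small $r>0$ it follows that, whenever $0<\|x-x^*\|\le r$, one of these blocks at least doubles the distance to $x^*$.

Next consider a Gauss-Seidel sweep without delays. It does not increase $f$, by Theorem 4 of Rosen and Xue (descent for the update of one facility) and convexity. The links at $j$ are not all parallel, so $D_j\prec c_j(x^*)I$ and $M_{jj}$ is nonsingular. The sweep thus has a nonsingular Jacobian at $x^*$. It is therefore one-to-one on some sublevel set $\Omega$ of $f$ that is a neighborhood of $x^*$. Take $r$ so small that our finitely many blocks map the ball of radius $r$ into $\Omega$.

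Start in this ball at a point other than $x^*$. Apply a doubling block when $\|x-x^*\|\le r$, and a sweep otherwise. At the ends of the blocks the iterate lies in $\Omega$, never equals $x^*$, and lies outside the ball infinitely often. So the run does not converge to $x^*$. It has no other limit, because a limit would be a fixed point of (2). The schedule is built from finitely many full in-order blocks, so it is in order and has a delay bound independent of $x(0)$. ∎

We can now state the dichotomy.

**Theorem 6.** *For an even $C^2$ distance function $\varphi$ with positive definite Hessian, the following are equivalent.*

*(a) $\varphi$ is separable.*

*(b) Every problem (1) has a regular local method whose rest state is stable under every periodic schedule.*

*(c) Every problem (1) has a correct and recovering local method with the following property: for each $r>0$ there is $\eta>0$ such that all in-order runs from rest with errors at most $\eta$ keep every output within $r$ of its optimal location.*

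**Proof.** Proposition 2 shows that (a) implies (b) and (c). If (a) fails, Theorem 1 provides a loose problem. On it, (b) fails by Theorem 3 and (c) fails by Theorem 4. ∎

**Corollary 1.** *Let $\varphi$ be as in Theorem 6, and suppose that it differs from a norm by a bounded function. If this norm is not the rectilinear norm in any linear coordinates, then (b) and (c) fail. In particular, they fail for every such smoothing of the $l_p$ distance when $1<p<\infty$ and $d\ge2$.*

**Proof.** The norm equals $\lim_{t\to\infty}\varphi(tz)/t$. If $\varphi$ is separable, this limit has the form $\sum_ic_i|z_i|$ in the separating coordinates. ∎

In summary, the synchronization assumed in the convergence theorem for the HAP cannot be dropped, and shortening the step by a fixed factor does not help for all delay bounds at once. Within the two classes studied here, no other formula helps either, unless the distance function is separable. We have not decided whether in-order delays alone, with exact data, destabilize every regular method on some Euclidean problem.
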